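# Orthogonality Condition Learning on a Single Price History Doubles the Risk Premium

Claude

*Autonomous unpublished manuscript*

**Abstract**

When Orthogonality Condition (OC) learning for the Exploratory Mean-Variance with Regime Switching (EMVRS) problem is trained on real data, one price history is replayed with fresh exploration noise. We ask what this procedure estimates as the length $T$ of the history grows. It is inconsistent, even if the model is correct and the regimes are observed. Up to logarithmic factors, every root of the OC equations has Sharpe ratios of order at most $T^{-1/4}$. In each regime whose learned Sharpe ratio stays above the noise level $T^{-1/2}$, the learned risk premium tends to **twice** the true one. With one regime, or with one volatility parameter shared by the regimes, we prove that such roots exist and that their volatility diverges like $T^{1/4}$. Finally, we give test functions that restore consistency on the same data.

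## 1 Introduction

Zhou and Yin (2003) solved the continuous-time Mean-Variance (MV) problem in a regime-switching market, and Wang and Zhou (2020) brought reinforcement learning (RL) to the MV problem through randomized policies. Chen, Li and Saunders (2025a) combined the two in the EMVRS problem. They parameterize the value function by the volatilities and Sharpe ratios of the regimes, and learn these from the martingale orthogonality conditions of Jia and Zhou (2022). One of their motives is to avoid plugging in noisy estimates of mean returns. Chen, Li and Saunders (2025b) apply a similar method to a market with jumps.

Convergence results in this area concern many episodes or a fine time grid. Huang, Jia and Zhou (2024) and Chen, Yu and Zhao (2026) proved convergence of episodic MV algorithms, and Zhang, Li and Zhang (2026) developed martingale methods for general regime-switching systems. The closest negative results that we know are that of Jia and Zhou (2022) for the mean-square Temporal Difference (TD) loss, and that of arXiv:2612.36300, where a proxy for latent volatility shifts the root of a martingale equation.

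In this paper, we study the real-data algorithm in Section 4.4 of Chen, Li and Saunders (2025a). There, a historical window is a single episode, and the loss is averaged over the exploration only. A root of that loss is therefore a statistic of the window, and we ask what it estimates.

Our work differs from the above in three ways. Firstly, the market noise is never resampled. Secondly, the failure that we find involves no misspecification and no discretization, and it affects the loss that was proposed as a remedy for TD learning. Thirdly, we locate all roots, for any number of regimes. The bias is a factor of two that depends neither on the market nor on the exploration weight.

Section 2 sets up the problem, and Section 3 states the main theorems. Section 4 gives the consistent test functions, and Section 5 concludes. All proofs are collected in the Appendix.

## 2 Preliminaries

### 2.1 Problem Formulation

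The regime $\alpha_t\in\{1,\dots,l\}$ is an irreducible Markov chain with known generator $Q$ and stationary law $\nu$, independent of a Brownian motion $W$. The interest rate is zero, and the cumulative stock return follows
$$dR_t=\mu^*_{\alpha_t}dt+\sigma^*_{\alpha_t}dW_t,\qquad \sigma_i^*>0,\quad \rho_i^*:=\mu_i^*/\sigma_i^*\neq0 .$$
A candidate parameter $\theta=(\sigma_i,\rho_i)_{i\le l}$ implies the risk premia $\mu_i:=\sigma_i\rho_i$.

Fix an exploration weight $\xi>0$, an initial wealth $x_0$ and a target $z$. By Theorem 3.1 of Chen, Li and Saunders (2025a), the value function and policy that are optimal in the market $\theta$ are
$$V^\theta(t,x,i)=P(t,i)(x+\lambda-z)^2+D(t,i)-\lambda^2,\qquad 
\pi^\theta_t=N\Big(-\frac{\rho_i}{\sigma_i}(x+\lambda-z),\ \frac{\xi}{2\sigma_i^2P(t,i)}\Big).$$
Here $P(T,\cdot)=1$, $D(T,\cdot)=0$, and
$$\dot P=\rho_i^2P-QP,\qquad \dot D=\frac\xi2\log\frac{\pi\xi}{\sigma_i^2P}-QD,\qquad x_0+\lambda-z=\frac{x_0-z}{1-P(0,\alpha_0)}. \tag{2.1}$$
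The last equation determines the Lagrange multiplier and requires $\rho\ne0$.

### 2.2 OC Learning on Real Data

Let $\mathcal D$ be the $\sigma$-field of the history $(R_t,\alpha_t)_{t\le T}$. We model the execution of $\pi^\theta$ on this history by
$$dX_t=-\frac{\rho_{\alpha_t}}{\sigma_{\alpha_t}}(X_t+\lambda-z)\,dR_t+\frac{\sigma^*_{\alpha_t}}{\sigma_{\alpha_t}}\sqrt{\frac{\xi}{2P(t,\alpha_t)}}\,dB_t ,\qquad X_0=x_0, \tag{2.2}$$
where the Brownian motion $B$ is independent of $\mathcal D$. The first term is the gain of the mean action, and the second is the gain of the independent perturbations around it. This is the usual continuous-time description of frequently sampled actions (Dai, Dong and Jia, 2023; Bender and Thuan, 2024). Put
$$M_t^\theta=V^\theta(t,X_t,\alpha_t)-\frac\xi2\int_0^t\log\frac{\pi e\xi}{\sigma_{\alpha_s}^2P(s,\alpha_s)}\,ds .$$

**Definition 2.1.** For a coordinate $\vartheta$ of $\theta$, the *OC loss on the history* is
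$$OC(\vartheta)=\mathbb E\Big[\int_0^T\frac{\partial V^\theta}{\partial\vartheta}(t,X_t,\alpha_{t-})\,dM^\theta_t\ \Big|\ \mathcal D\Big],$$
with $\lambda$ held fixed in the derivative.

Training moves $\vartheta$ by a positive multiple of a sample of $OC(\vartheta)$. We fix $\sigma_{\min},\rho_{\max}>0$ and $K\ge1$, write $|\cdot|$ for the maximum norm, and let
$$\Theta_T=\{\theta:\ \sigma_{\min}\le\sigma_i\le T^K \text{ for all } i,\ \ 0<|\rho|\le\rho_{\max}\}.$$

**Problem 2.1.** Find the *rest points*, that is, the $\theta\in\Theta_T$ with
$$\sum_j\sigma_j\,OC(\sigma_j)=0,\qquad OC(\rho_j)=0\quad(j=1,\dots,l). \tag{2.3}$$

Every root of the full system of $2l$ equations is a rest point. We call the volatilities *tied* if $\sigma_j=c_j\sigma$ with fixed $c_j>0$ and one learned parameter $\sigma$. In that case Eq. 2.3 is exactly the OC system. This covers $l=1$ and regime-independent volatility.

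## 3 The OC Equations on a Single History

In this section, we first average out the exploration and then locate the rest points.

### 3.1 Reduction to Two Conditional Moments

Define
$$a_i=\sigma_i^*/\sigma_i,\qquad k_i=a_i\rho_i,\qquad A_i=\rho_i^2-2k_i\rho_i^*+k_i^2 .$$
Inside integrals, functions of the regime are evaluated at $\alpha_{t-}$. Let $\tilde N^{ij}$ be the compensated number of jumps from $i$ to $j$, and set
$$d\Lambda_t=A\,dt-2k\,dW_t+\sum_{i\ne j}\Big(\frac{P(t,j)}{P(t,i)}-1\Big)d\tilde N^{ij}_t,\qquad 
dN_t=\frac2\xi\sum_{i\neq j}\big(D(t,j)-D(t,i)\big)d\tilde N_t^{ij},$$
$$L_t=\log\frac{P(t,\alpha_t)}{P(0,\alpha_0)}-\int_0^t(2k\rho^*+k^2)\,ds-2\int_0^tk\,dW_s,\qquad Z_t=\frac2\xi P(t,\alpha_t)(X_t+\lambda-z)^2 .$$

**Lemma 3.1.** *The moments $m_t=\mathbb E[Z_t|\mathcal D]$ and $n_t=\mathbb E[Z_t^2|\mathcal D]$ are*
$$m_t=e^{L_t}\Big(Z_0+\int_0^ta^2e^{-L_s}ds\Big),\qquad n_t=3m_t^2-2Z_0^2e^{2L_t}\in[m_t^2,3m_t^2], \tag{3.1}$$
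*and they satisfy*
$$dm=m_-d\Lambda+a^2dt,\qquad dn=n_-(2\,d\Lambda+d[\Lambda])+6a^2m\,dt. \tag{3.2}$$
*If $\varphi,\psi$ are predictable for the filtration of the history, with moments of all orders bounded on $[0,T]$, then*
$$\begin{aligned}\mathcal L[\varphi,\psi]&:=\frac2\xi\,\mathbb E\Big[\int_0^T(\varphi Z_-+\psi)\,dM^\theta\Big|\mathcal D\Big]\\&=\int_0^T(\varphi n_-+\psi m_-)\,d\Lambda+\int_0^T(\varphi m_-+\psi)\big((a^2-1)dt+dN\big).\end{aligned} \tag{3.3}$$

From Eq. 2.1, we have $P(t,i)=\mathbb E_{t,i}\exp(-\int_t^T\rho^2ds)$ and $D(t,i)=\frac\xi2\mathbb E_{t,i}\int_t^T\log\frac{\sigma^2P}{\pi\xi}ds$. Define
$$\tau_j(t,i)=\mathbb E_{t,i}\int_t^T1_{\{\alpha_s=j\}}ds,\qquad \varphi_j=-\frac{\partial\log P}{\partial(\rho_j^2)},\qquad\psi_j(t,i)=\mathbb E_{t,i}\int_t^T\varphi_j(s,\alpha_s)\,ds .$$
Differentiating $V^\theta$ gives
$$OC(\sigma_j)=\frac{\xi^2}{2\sigma_j}\mathcal L[0,\tau_j],\qquad OC(\rho_j)=-\frac{\xi^2}{2}\rho_jF_j,\quad\text{where } F_j:=\mathcal L[\varphi_j,\psi_j].$$
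Both $\sum_j\tau_j$ and $\sum_j\varphi_j$ equal $T-t$. So, with $G:=\mathcal L[0,T-t]$, Eq. 2.3 says that $G=0$ and $\rho_jF_j=0$ for all $j$.

### 3.2 The Doubling Theorem

We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le(\log T)^CV$ for a constant $C$ independent of $T$ and $\theta$. "With high probability" refers to the history and means with probability tending to one as $T\to\infty$.

**Theorem 3.1.** *There is a constant $C$ such that the following hold with high probability.*

*(i) Every rest point satisfies, in every regime $i$ with $\rho_i\neq0$,*
$$\rho_i^2\le\frac{(\log T)^C}{\sqrt T},\qquad \Big|1-\frac{2\mu_i^*}{\mu_i}\Big|\le\frac{(\log T)^C}{T\rho_i^2}.$$

*(ii) At every $\theta\in\Theta_T$ with $|\rho|^2>(\log T)^C/\sqrt T$, either $\sum_j\sigma_jOC(\sigma_j)>0$, or $\rho_jOC(\rho_j)>0$ for all $j$ with $\rho_j\ne0$.*

By (i), there is no root near the true parameter, so unlimited training on the history cannot remove the error. By (ii), unless all Sharpe ratios are already small, the mean update pushes some volatility up or pushes every nonzero Sharpe ratio away from zero.

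The next theorem shows that the doubled premium does occur.

**Theorem 3.2.** *Suppose the volatilities are tied. For a nonempty set $\mathcal J$ of regimes, say that $\theta$ has type $\mathcal J$ if*
$$T^{1/4}\prec\sigma\prec T^{1/4},\qquad \mu_i-2\mu_i^*1_{\{i\in\mathcal J\}}\prec T^{-1/2}\quad\text{for all }i .$$
*With high probability:*

*(i) every rest point either has $|\rho|\prec T^{-1/2}$ or has one of these $2^l-1$ types;*

*(ii) there is a rest point of each type. In particular, there is one with $\mu_i=2\mu_i^*+O_\prec(T^{-1/2})$ in every regime.*

**Remark 3.1.** The following is intuition only. At the true parameter $M^\theta$ is a martingale, so the loss has mean zero over histories. With one regime, $dm=dt-2\rho^*m\,dW$ there. This is the Shiryaev–Roberts diffusion, which has a stationary law although its mean is $Z_0+t$ (see Pollak and Siegmund, 1985). Its mean is thus carried by rare histories, a phenomenon that Martin (2008) studies for long-run asset returns.

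The equation $G=0$ asks the observed path of $m$ to average about $Z_0+T/2$. The Sharpe ratio equations contain a quadratic variation term, which then forces $k$ to be small. With little noise left, $m$ has the required size only if $A\approx0$. For $\rho_i\ne0$,
$$A_i=0\iff\mu_i=\frac{2\mu_i^*}{1+a_i^2}.$$
The true parameter is the point $a_i=1$ of this curve. The rest points in Theorem 3.2 approach its end $a_i=0$.

## 4 A Consistent OC Loss

In this section, we show that the failure comes from using $\partial V^\theta/\partial\vartheta$ as the test function. For $t>1$, consider instead
$$\zeta^j_t=1_{\{\alpha_{t-}=j\}}\frac{Z_{t-}-m_{t-}}{n_{t-}-m_{t-}^2},\qquad \chi_t^j=1_{\{\alpha_{t-}=j\}}-m_{t-}\zeta_t^j,$$
and set both to zero for $t\le1$. These are the slope and intercept weights of a regression of $dM^\theta_t$ on $Z_{t-}$ across replays. They need no knowledge of the market parameters, because $m$ and $n$ are averages over replays. Centered and normalized updates also appear, for a different purpose, in Chen, Yu and Zhao (2026).

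**Theorem 4.1.** *Let $\mathcal K$ be a compact neighborhood of the true parameter $\theta^*$ on which all $\sigma_i>0$ and all $\rho_i\ne0$. With high probability, the equations*
$$\mathbb E\Big[\int_0^T\zeta^jdM^\theta\Big|\mathcal D\Big]=\mathbb E\Big[\int_0^T\chi^jdM^\theta\Big|\mathcal D\Big]=0,\qquad j=1,\dots,l,$$
*have a root in $\mathcal K$, and every such root satisfies $|\theta-\theta^*|\prec T^{-1/2}$. For $l=1$, the root is exactly $\sigma=\sigma^*$ and $\mu=(R_T-R_1)/(T-1)$.*

With one regime, the repaired method therefore returns the sample mean, with its usual estimation error.

## 5 Conclusion

On a single long history, the OC equations do not recover the market. Their Sharpe ratios vanish, and the risk premium is doubled wherever they stay above the noise level. Regression test functions remove this bias.

Our results are asymptotic. They assume zero interest, continuous rebalancing and unconstrained actions, so they make no quantitative prediction for a ten-year backtest. They describe the roots at which training can settle, and we do not prove that the iteration converges. For $l\ge2$ with untied volatilities, Theorem 3.1 applies to every root of the full system, but we leave open the probability that this system has a root.

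## Bibliography

Bender, C., & Thuan, N. T. (2024). On the grid-sampling limit SDE. arXiv:2410.07778.

Chen, K., Yu, X., & Zhao, S. (2026). A Bayesian oriented exploration and reinforcement learning in continuous-time mean-variance portfolio optimization. arXiv:2611.10759.

Chen, Y. M., Li, B., & Saunders, D. (2025a). Exploratory mean-variance portfolio optimization with regime-switching market dynamics. arXiv:2501.16659.

Chen, Y. M., Li, B., & Saunders, D. (2025b). Exploratory mean-variance with jumps: An equilibrium approach. arXiv:2512.09224.

Dai, M., Dong, Y., & Jia, Y. (2023). Learning equilibrium mean-variance strategy. *Mathematical Finance, 33*.

Huang, Y., Jia, Y., & Zhou, X. Y. (2024). Mean-variance portfolio selection by continuous-time reinforcement learning: Algorithms, regret analysis, and empirical study. arXiv:2412.16175.

Jia, Y., & Zhou, X. Y. (2022). Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach. *Journal of Machine Learning Research, 23*.

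Martin, I. (2008). Asset returns in the long run. Working paper.

Pollak, M., & Siegmund, D. (1985). A diffusion process and its applications to detecting a change in the drift of Brownian motion. *Biometrika, 72*.

*Structural reinforcement learning for continuous-time mean-variance portfolio selection with latent volatility* (2026). arXiv:2612.36300.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics, 23*.

Wang, H., & Zhou, X. Y. (2020). Continuous-time mean-variance portfolio selection: A reinforcement learning framework. *Mathematical Finance, 30*.

Zhang, M., Li, X., & Zhang, X. (2026). Policy evaluation and policy gradient for continuous-time Markov regime-switching systems. arXiv:2610.31094.

Zhou, X. Y., & Yin, G. (2003). Markowitz's mean-variance portfolio selection with regime switching: A continuous-time model. *SIAM Journal on Control and Optimization, 42*.

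## A Proofs and Derivations

### A.1 Proof of Lemma 3.1

Solving the linear Eq. 2.2 gives
$$Z_t=e^{L_t}\Big(\pm\sqrt{Z_0}+\int_0^tae^{-L_s/2}dB_s\Big)^2.$$
The bracket is Gaussian given $\mathcal D$, which yields Eq. 3.1. By the equation for $P$, the process $e^L$ is the stochastic exponential of $\Lambda$. This gives Eq. 3.2, and also $dZ=Z_-d\Lambda+a^2dt+(\cdots)\,dB$. The equation for $D$ gives $\frac2\xi dM^\theta=dZ-dt+dN$.

Since $B$ is independent of the history, conditioning on $\mathcal D$ removes the $dB$ integral and replaces $Z,Z^2$ by $m,n$ in the other integrals. All integrands have finite moments, so this is justified, and Eq. 3.3 follows. ∎

### A.2 Uniform Estimates

Throughout, $T$ is large, and $c,C>0$ do not depend on $T$ or $\theta$. We write
$$b=(\log T)^2,\qquad\kappa=|k|,\qquad\delta=\kappa+|\rho|^2,\qquad\bar f=\sum_i\nu_if_i .$$
On $\Theta_T$ we have $cT^{-K}\le a_i\le C$, $\delta\le C$ and $|A|\le C\delta$. Lemmas A.2 to A.5 concern
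$$\Theta_T'=\{\theta\in\Theta_T:|\rho|\ge1/T\}.$$
On this set $1-P(0,\cdot)\ge c/T$, and hence $Z_0\le CT^2$.

Let $\Gamma=\int_0^\infty(e^{sQ}-\mathbf 1\nu)\,ds$, and let $\Gamma^\dagger$ be its adjoint in $L^2(\nu)$. Then $\nu\Gamma=0$ and $-Q\Gamma f=f-\bar f$. By irreducibility,
$$\langle f,\Gamma f\rangle_\nu=\tfrac12\sum_{i\ne j}\nu_iq_{ij}\big((\Gamma f)_j-(\Gamma f)_i\big)^2\ge c\,|f-\bar f|^2. \tag{A.1}$$

**Lemma A.1.** *Let $-\beta$ be the Perron eigenvalue of $Q-\mathrm{diag}(\rho^2)$, and let $p_j=\partial\beta/\partial(\rho_j^2)$. Uniformly on $\Theta_T$:*

*(a) $p_j\ge c$, $p_j=\nu_j+O(\delta)$, $\beta\ge c|\rho|^2$, and $\beta=\overline{\rho^2}+O(\delta^2)$.*

*(b) $\log P(t,i)=-\beta(T-t)+O(\delta)$.*

*(c) $\varphi_j=p_j(T-t)+h_j$ and $\psi_j=\frac12p_j(T-t)^2+g_j$, where*
$$h_j(t,i)=\Gamma_{ij}+O(\delta+e^{-c(T-t)}),\qquad g_j=O(1+\delta T).$$

*(d) The coefficients of $\Lambda$ are $O(\delta)$, and those of $N$ are $O(\log T)$.*

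**Proof.** Put $\omega=(\rho_i^2)_i$, which ranges over a compact cube. The Perron eigenvalue is simple and strictly dominant, and $p_j$ is the normalized product of the $j$-th entries of its positive left and right eigenvectors. This gives (a).

The vector $e^{s(Q-\mathrm{diag}\,\omega+\beta)}\mathbf 1$ is analytic in $\omega$ and bounded, uniformly in $s\ge0$, on a complex neighborhood of the cube. On the cube it is bounded below, by comparison of $\mathbf 1$ with the right eigenvector. By Cauchy's estimates, $\log P+\beta(T-t)$ has bounded first and second derivatives in $\omega$. At $\omega=0$ it vanishes, and $\varphi_j=\tau_j$. This gives (b) and the bound on $h_j$. The bound on $g_j=\mathbb E_{t,i}\int_t^Th_j\,ds$ follows from $\nu\Gamma=0$ and exponential mixing.

For (d), use (b) for $\Lambda$. For $N$, use mixing and the fact that $\log(\sigma_i^2P(t,i))$ varies by $O(\log T)$ over $i$. ∎

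Let $O^i_t=\int_0^t1_{\{\alpha_s=i\}}ds$, $W^i_t=\int_0^t1_{\{\alpha_s=i\}}dW_s$ and $\Xi_t=(O_t^i-\nu_it,\,W_t^i)_{i\le l}$. By Lemma A.1,
$$L_t-L_s=\gamma(t-s)+v\cdot(\Xi_t-\Xi_s)+O(1),\qquad \gamma:=\beta-\overline{2k\rho^*+k^2}=\bar A+O(\delta^2), \tag{A.2}$$
where $v=(-2k_i\rho_i^*-k_i^2,\,-2k_i)_{i\le l}$. Write $\Delta$ for an increment over $[s,t]\subset[0,T]$. We work on the following event, whose complement has probability at most $1/T$.

- **(G1)** For all $s\le t$ and all $i$, we have $|\Delta O^i-\nu_i(t-s)|\le b\sqrt{t-s}$ and $|\Delta W^i|\le b(\sqrt{\Delta O^i}+1/T)$.
- **(G2)** The chain jumps at most $CT$ times. In every interval of length $b$, it spends at least one unit of time in each regime.
- **(G3)** For every $\theta\in\Theta_T$ and every power of two $h\in[b,T/b]$, some interval of length $h$ has $v\cdot\Delta\Xi\ge\kappa\sqrt h$.

Properties (G1) and (G2) follow from exponential tail bounds for finite Markov chains and from the Brownian modulus of continuity. Here we use that, given $\alpha$, the $W^i$ are independent Brownian motions run on the clocks $O^i$.

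For (G3), fix signs $\epsilon_i$, a large $C_1$, and any $C_2$. Given the past, an interval of length $h$ has probability at least $c$ of satisfying $|\Delta O^i-\nu_ih|\le C_1\sqrt h$ and $\epsilon_i\Delta W^i\ge C_2\sqrt h$ for all $i$. There are at least $\lfloor b\rfloor$ disjoint intervals and only $O(\log T)$ pairs $(h,\epsilon)$, so each pair is realized somewhere. Now take $\epsilon_ik_i\le0$ and $C_2$ large compared with $C_1$.

By (G1),
$$|v\cdot\Delta\Xi|\le C\kappa b\,(\sqrt{t-s}+1/T). \tag{A.3}$$
Put
$$I_1=\int_0^Tm\,dt,\qquad I_2=\int_0^Tm^2dt,\qquad J=I_2+T^3,\qquad m^*=\sup_t m_t .$$
By Cauchy–Schwarz, $TI_1\le\sqrt{I_2J}\le J$. Suppose $L$ varies by $O(1)$ on all intervals of length $h\le T$. Then Eq. 3.1 gives $m_t+h\asymp m_s+h$ for $|t-s|\le h$, so
$$m^*\le C(I_1/h+h),\qquad (m^*)^2\le C(I_2/h+h^2). \tag{A.4}$$
By Eq. A.3, the choice $h=b^{-2}$ is always allowed.

**Lemma A.2.** *Let $F=\sum_jF_j$ and $U=\int_0^T(T-t)\,n_-\,d[\Lambda]$. With high probability, uniformly on $\Theta'_T$:*

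*(a)* $G=I_1-TZ_0-T^2/2+O_\prec(T^{3/2})$.

*(b) For every $j$,*
$$\frac{2F_j}{p_j}=\int_0^Tn\,dt-U-\int_0^T(Z_0+t)^2dt-4\int_0^T(T-t)a^2m\,dt+O_\prec\Big(\delta\sqrt{I_2J}+\frac J{\sqrt T}\Big).$$

*(c) If $\delta\prec T^{-1/2}$ and $\gamma\prec1/T$, then*
$$\frac{F_j}{p_j}=F+(\Gamma^\dagger A)_j\int_0^Tn\,dt+O_\prec(J/T).$$
*The logarithmic exponent in this error depends on those in the two hypotheses.*

**Proof.** First fix $\theta$. A martingale $Y$ started at zero, with jumps bounded by $d$, satisfies
$$\mathbb P\big(|Y_T|\ge y,\ \langle Y\rangle_T\le u\big)\le2e^{-y^2/(2u+2dy)}$$
(see van de Geer, 1995). Let $f$ be one of the integrands below. It is bounded by $e^{CT}$ on our event. Apply the inequality to the integral of $f1_{\{|f|\le2^r\}}$ for $O(T)$ values of $r$. Outside an event of probability $e^{-cb}$, we obtain
$$\Big|\int_0^Tf\,dW\Big|+\sum_{i\ne j}\Big|\int_0^Tf\,d\tilde N^{ij}\Big|\le Cb\,\big(\|f\|_{L^2}+\|f\|_{L^\infty}+1\big). \tag{A.5}$$

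(a) By Eq. 3.2 and 3.3, $G=\int(T-t)(dm-dt+dN)$. Integrate the first term by parts and apply Eq. A.5 to the last.

(b) We have $F=\mathcal L[T-t,(T-t)^2/2]$. Use Eq. 3.2 to eliminate $m_-d\Lambda$ and $n_-d\Lambda$, and integrate by parts. Then $2F$ equals the four explicit terms in (b), plus
$$\int\big(2(T-t)m_-+(T-t)^2\big)dN\prec T\sqrt J\le J/\sqrt T .$$
Next, $F_j-p_jF=\mathcal L[h_j,g_j]$. Eq. A.4 gives $m^*+\sqrt{I_2}\prec I_1+1$. So Lemma A.1 and Eq. A.5 give
$$\int g_jm_-d\Lambda\prec\delta(1+\delta T)(I_1+1)+1,\qquad \int(h_jm_-+g_j)\big((a^2-1)dt+dN\big)\prec I_1+T^2 .$$
Consequently,
$$F_j-p_jF=\int h_jn_-\,d\Lambda+O_\prec(\delta^2TI_1+J/T). \tag{A.6}$$
Since $(m^*)^2\prec I_2+1$, the remaining integral is $O_\prec(\delta I_2+1)$. This proves (b).

(c) Now Eq. A.4 applies with $h=T/b^C$, so $n^*:=\sup n\prec J/T$. The error in Eq. A.6 is $O_\prec(J/T)$. The martingale part of the integral there is $O_\prec(\delta n^*\sqrt T+1)$. Replacing $h_j$ by $\Gamma_{\cdot j}$ in its drift costs $O(\delta^2I_2+\delta n^*)$. Both are $O_\prec(J/T)$.

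It remains to average $f_i=\Gamma_{ij}A_i$, whose mean is $\bar f=\nu_j(\Gamma^\dagger A)_j$. Let $\eta_t=(\Gamma f)_{\alpha_t}=O(\delta)$. Then $Y=\eta+\int(f-\bar f)dt$ is a martingale, and
$$\int n(f-\bar f)\,dt=\int n_-dY-n_T\eta_T+n_0\eta_0+\int\eta_-dn+[n,\eta]_T .$$
By Eq. 3.2, Eq. A.5 and (G2), the right side is
$$O_\prec(\delta n^*\sqrt T+\delta^2Tn^*+\delta I_1+1)=O_\prec(J/T).$$
Finally, replacing $\nu_j/p_j$ by $1$ costs $O(\delta^2J)$. This proves (c) for fixed $\theta$.

For uniformity, Eq. 3.2 and integration by parts express $G$ and $F_j$ through boundary terms, Lebesgue integrals and sums over the jumps of $\alpha$. We use these versions, which are continuous in $\theta$. Their coefficients are bounded by $T^C$ and locally Lipschitz with constant $T^C$. By Eq. 3.1, a move of $\theta$ by $T^{-C'}$ changes $m$ and $n$ by a relative amount at most $T^{C-C'}$. It therefore changes each term in (b) and (c) by at most $T^{C-C'}J$, and the error $\int(T-t)dN$ in (a) by at most $T^{C-C'}$. For large $C'$, a union bound over a net of mesh $T^{-C'}$ completes the proof. ∎

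### A.3 Proof of Theorem 3.1

We first prove two lemmas. The first says that the volatility equation controls the growth rate $\gamma$.

**Lemma A.3.** *With high probability, for all $\theta\in\Theta_T'$:*

*(a) If $G\le0$, then $\gamma(t-s)+v\cdot\Delta\Xi\le b$ for all $s\le t$. In particular, $\gamma T\le Cb(1+\kappa\sqrt T)$.*

*(b) If $G\ge0$, then $\gamma\ge-\kappa^2b^2-C/T$.*

**Proof.** (a) Lemma A.2(a) gives $I_1\le CT^3$, so $m^*\le T^4$ by Eq. A.4. For $s\ge b^{-2}$, Eq. 3.1 gives $m_s\ge T^{-2K-1}$ and $m_t\ge e^{L_t-L_s}m_s$. Thus $L_t-L_s\le C\log T$. This extends to all $s$, because $L=O(1)$ on $[0,b^{-2}]$. Now use Eq. A.2 and A.3.

(b) Suppose $\gamma<-\kappa^2b^2$. Then Eq. A.2 and A.3 give $L_t-L_s\le\gamma(t-s)/2+C$, so $I_1\le C(Z_0+T)/|\gamma|$. On the other hand, $G\ge0$ gives $I_1\ge T(Z_0+T)/3$. Hence $|\gamma|\le C/T$. ∎

The second lemma is the main step.

**Lemma A.4.** *There is a constant $C_0$ such that, with high probability, every $\theta\in\Theta_T'$ with $G\le0$ and $\kappa^2T\ge b^{C_0}$ has $F_j<0$ for all $j$.*

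**Proof.** Take $C_0\ge6$, and suppose that such a $\theta$ has $F_j\ge0$ for some $j$. We show that the end of the history must then be exceptional.

*Step 1: half of $I_2$ comes from a short final window.* Lemma A.2(b) gives
$$U+T^3/3\le3I_2+O_\prec\big(\sqrt{I_2J}+J/\sqrt T\big).$$
Hence $J\prec I_2$, and so $U\prec I_2$.

Let $t\le T-2b$. By (G2), there is $t'\le t+b$ with $\int_t^{t'}k^2ds=\kappa^2/b^2$. On subintervals of $[t,t']$, the integral $\int k\,dW$ is $O(1)$ by (G1), and $\int|k|\,ds$ is $O(1)$ by Cauchy–Schwarz. Since $\beta\ge0$, we get $L_s-L_t\ge-C$, and so $m_s\ge cm_t$, for $s\in[t,t']$. Therefore
$$\int_t^{t+b}k^2m_s^2\,ds\ge c\,\kappa^2b^{-2}m_t^2 .$$
Multiply by $T-t\le2(T-s)$ and integrate over $t$. Since $U\ge4\int(T-s)k^2m_s^2\,ds$,
$$\kappa^2\int_0^{T-2b}(T-t)m_t^2\,dt\le Cb^3U\prec I_2 .$$
Thus there is $C_3\ge2$, independent of $C_0$, with the following property. If $w$ is the power of two with $b^{C_3}\le\kappa^2w<2b^{C_3}$, then
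$$\int_{T-w}^Tm^2dt\ge\tfrac12I_2 . \tag{A.7}$$

*Step 2: $m$ has short memory.* Apply (G3) with $\kappa\sqrt h\in[2b,4b]$. Lemma A.3(a) gives $\gamma h+\kappa\sqrt h\le b$, so $\gamma\le-\kappa^2/(8b)$.

Now let $h$ instead be the power of two with $b^4\le|\gamma|h<2b^4$. Then $1\le h\le16b^5/\kappa^2\le T/4$. For $t-s\ge h$, Eq. A.2 and A.3 give
$$L_t-L_s\le\gamma(t-s)/2+C\le-b^4/2+C .$$
The contributions to $m_t$ from $Z_0$ and from $s<t-h$ are therefore negligible compared with $m_t\ge T^{-2K-1}$. So, for $t\ge T/2$,
$$m_t\asymp\hat m_t:=\int_{t-h}^ta^2_{\alpha_s}\exp\big(\gamma(t-s)+v\cdot(\Xi_t-\Xi_s)\big)\,ds. \tag{A.8}$$

In $\hat m$, round each $a_i$ to a power of two, $\gamma$ to a multiple of $1/h$, and each entry of $v$ to a multiple of $1/(b\sqrt h)$. By (G1), Eq. A.8 remains true. The rounded $h\gamma$ and $b\sqrt h\,v$ have integer entries of size $O(b^4)$. Each of $h,w,a_i$ takes $O(\log T)$ values. Hence the rounded tuple $(h,w,a,\gamma,v)$ belongs to a deterministic family of at most $b^{C_4}$ tuples, where $C_4$ depends only on $l$. Every tuple in the family has $w\le2b^{C_3-C_0}T$.

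*Step 3: a given window rarely dominates.* Any initial law of $\alpha$ has a bounded density with respect to $\nu$, so we may assume that $\alpha$ is stationary. Fix a tuple in the family. Put $r_0=\lfloor T/(4w)\rfloor$ and
$$Y_r=\int_{T-rw}^{T-(r-1)w}\hat m_t^2\,dt,\qquad r=1,\dots,2r_0 .$$
This sequence is stationary. For a constant $c_0\in(0,1)$, the events
$$E_r=\{Y_r\ge c_0(Y_r+\dots+Y_{r+r_0-1})\},\qquad r\le r_0,$$
therefore all have the same probability. For small $c_0$, Eq. A.7 and A.8 imply that $E_1$ occurs for the tuple attached to $\theta$.

Consider the sums $Y_r+\dots+Y_{r_0}$. Whenever $E_r$ occurs, passing from $r$ to $r+1$ multiplies this sum by at most $1-c_0$. On (G1), the exponent in Eq. A.8 is $O(b^4)$, so the ratio of the first sum to the last is at most $e^{Cb^4}$. Hence at most $Cb^4$ of the events occur on (G1), and
$$\mathbb P(E_1)=\frac1{r_0}\sum_{r\le r_0}\mathbb P(E_r)\le\frac{Cb^4}{r_0}+\frac1T\le Cb^{4+C_3-C_0}.$$
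Choose $C_0>C_3+C_4+4$ and sum over the family. The probability that some $\theta$ violates the lemma tends to zero. ∎

**Proof of Theorem 3.1.** Let $\theta\in\Theta'_T$ have $G\le0$ and $F_j\ge0$ for some $j$. Lemma A.4 gives $\kappa\prec T^{-1/2}$. Since $\gamma\ge c|\rho|^2-C\kappa$, Lemma A.3(a) gives $|\rho|^2\prec T^{-1/2}$. This proves (ii) and the first bound in (i), both of which are trivial outside $\Theta_T'$.

For the second bound, note that
$$\rho_i^2\,(1-2\mu_i^*/\mu_i)=A_i-k_i^2 .$$
If $|\rho|<1/T$, the right side is $O(1/T)$. So take a rest point in $\Theta_T'$. As $\kappa^2\prec1/T$, it suffices to prove $|A|\prec1/T$.

We already have $\delta\prec T^{-1/2}$. The two parts of Lemma A.3 give $\gamma\prec1/T$, so $\bar A\prec1/T$ by Eq. A.2. Moreover, $G=0$ gives $I_1\ge T^2/3$, so $I_2\ge T^3/9$ and $J\asymp\int n\,dt$. Put $f=F/\int n\,dt$. By Lemma A.2(c),
$$f+(\Gamma^\dagger A)_j\prec1/T\qquad\text{whenever }\rho_j\neq0 .$$
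There is at least one such $j$, so $f\prec|A|+1/T$. Multiply the display by $\nu_jA_j$ and sum over $j$, noting that $A_j=0$ when $\rho_j=0$. This gives
$$\langle A,\Gamma A\rangle_\nu\prec|f\bar A|+|A|/T\prec|A|/T+1/T^2 .$$
By Eq. A.1 and $\bar A\prec1/T$, we get $|A|^2\prec|A|/T+1/T^2$. Hence $|A|\prec1/T$. ∎

### A.4 Proof of Theorem 3.2

We need a counterpart of Lemma A.4 for large volatility.

**Lemma A.5.** *Suppose the volatilities are tied. With high probability, every $\theta\in\Theta'_T$ with $G=0$, $\sigma\ge T^{1/4}$, $Z_0\le1$ and $\delta^2T\le b^{-3}$ has $F_j>0$ for all $j$.*

**Proof.** By Eq. A.3, $L_t-L_s=\gamma(t-s)+O(1)$. Therefore
$$m_t\asymp Z_0e^{\gamma t}+\sigma^{-2}\int_0^te^{\gamma s}ds,\qquad I_1\le CT^{3/2}\max(1,e^{\gamma T}).$$
Since $G=0$ gives $I_1\asymp T^2$, we obtain $\gamma T\ge\frac13\log T$. Lemma A.3(a) gives $\gamma T\le Cb$. The expression for $m_t$ now shows that
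$$I_1\asymp m^*/\gamma,\qquad I_2\asymp(m^*)^2/\gamma\asymp\gamma T^4\ge cT^3\log T .$$
By (G2), $[\Lambda]_T\le C\delta^2T$, so $U\le C\delta^2T^2(m^*)^2\le Cb^{-2}I_2$. The other negative terms in Lemma A.2(b) are $O(T^3)$, and its error is $o(I_2)$. Since $\int n\,dt\ge I_2$, we conclude that $F_j>0$. ∎

**Proof of (i).** Take a rest point with $|\rho|^2\ge b^C/T$, where $C$ is large. Then $Z_0\le1$ by Lemma A.1. In a regime where $|\rho_j|=|\rho|$, Theorem 3.1 gives $|\mu_j|\asymp1$. Hence $\sigma\asymp1/|\rho|$ and $\delta\asymp\sigma^{-2}$. Theorem 3.1 now gives $T^{1/4}\prec\sigma$, and Lemma A.5 gives $\sigma\le bT^{1/4}$. Therefore, for every $i$,
$$\mu_i(\mu_i-2\mu_i^*)=\sigma_i^2(A_i-k_i^2)\prec T^{-1/2}.$$
Each $\mu_i$ is thus within $O_\prec(T^{-1/2})$ of $0$ or of $2\mu_i^*$, and the latter holds for $i=j$. ∎

**Proof of (ii).** Fix $\mathcal J$, and let $\mathcal E$ be the space of vectors $d$ supported on $\mathcal J$ with $\bar d=0$. For constants $C_5,C_6$ chosen below, consider the compact convex set of triples $(\sigma,y,d)$ with $d\in\mathcal E$ and
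$$b^{-C_0}T^{1/4}\le\sigma\le bT^{1/4},\qquad|y|\le b^{C_5}/T,\qquad\|d\|_\nu\le b^{C_6}/T .$$
To each triple we attach a parameter $\theta$ with $A=y1_{\mathcal J}/\nu(\mathcal J)+d$. Set $\rho_i=0$ for $i\notin\mathcal J$. For $i\in\mathcal J$, take the solution near $2\mu_i^*$ of
$$(1+a_i^2)\mu_i^2-2\mu_i^*\mu_i=\sigma_i^2A_i .$$
It is continuous in the triple and equals $2\mu_i^*+O_\prec(T^{-1/2})$. So $\theta\in\Theta_T'$ has type $\mathcal J$. It also satisfies $\kappa\asymp\delta\asymp\sigma^{-2}$, $Z_0\le1$ and $\gamma=y+O(\delta^2)$.

Put $f_j=F_j/p_j$, and let $\Pi$ be the $L^2(\nu)$ projection onto $\mathcal E$. Define the continuous field
$$\Phi=\Big(\sum_{j\in\mathcal J}\nu_jf_j,\ \ G,\ \ \Pi f\Big).$$
By Brouwer's theorem, some triple $q$ equals the projection of $q-\Phi(q)$ onto the set. The set is a product of three factors. So each component of $\Phi(q)$ vanishes, unless $q$ lies on the boundary of the corresponding factor and that component is an inward normal. We exclude these cases in turn.

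1. Take $C_5=4C_0+3$. By Lemma A.3, $G>0$ at the largest value of $y$ and $G<0$ at the smallest. Hence $G(q)=0$.

2. Given $G=0$, all $f_j$ are negative at the smallest $\sigma$ by Lemma A.4, and positive at the largest $\sigma$ by Lemma A.5. Hence the first component vanishes.

3. Given $G=0$, we have $J\asymp\int n\,dt$. Lemma A.2(c), Eq. A.1 and $\bar d=0$ give
$$\frac{\langle d,f\rangle_\nu}{\int n\,dt}\ge c\|d\|_\nu^2-\|d\|_\nu\,\frac{b^{C}}T,$$
where $C$ depends on $C_0$ and $C_5$ but not on $C_6$. For $C_6>C$, this is positive on the boundary sphere. Hence $\Pi f=0$. If $\mathcal E=\{0\}$, this step is not needed.

Thus $f$ is constant on $\mathcal J$ and has mean zero there. So $F_j=0$ for $j\in\mathcal J$, and $\theta$ is a rest point. ∎

### A.5 Proof of Theorem 4.1

By Eq. 3.1,
$$n_t-m_t^2\ge2\Big(\int_0^ta^2e^{L_t-L_s}ds\Big)^2 .$$
The right side has negative moments of all orders, bounded on $[1,T]$. So Eq. 3.3 applies to both test functions. The pair $(\varphi n_-+\psi m_-,\ \varphi m_-+\psi)$ equals $(1_{\{\alpha_-=j\}},0)$ for $\zeta^j$, and $(0,1_{\{\alpha_-=j\}})$ for $\chi^j$. The equations therefore become
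$$\int_1^T1_{\{\alpha_-=j\}}\,d\Lambda=0,\qquad\int_1^T1_{\{\alpha_-=j\}}\big((a_j^2-1)dt+dN\big)=0 .$$

Divide by $O^j_T-O^j_1\asymp T$. The system then reads $\Psi(\theta)=\varepsilon(\theta)$, where $\Psi=(A_j,\,a_j^2-1)_{j\le l}$ and $\varepsilon$ is continuous. By Eq. A.5 and the net argument of Lemma A.2, $\sup_{\mathcal K}|\varepsilon|\prec T^{-1/2}$ with high probability.

On $\mathcal K$, we have $A_j=2\rho_j(\rho_j-\rho_j^*)+O(|a_j-1|)$ and $|\rho_j|\ge c$. Hence every root is within $O_\prec(T^{-1/2})$ of $\theta^*$.

The Jacobian of $\Psi$ at $\theta^*$ is triangular and invertible, and $\Psi(\theta^*)=0$. So the local inverse composed with $\varepsilon$ maps a small closed ball around $\theta^*$ into itself, and Brouwer's theorem gives a root.

For $l=1$ we have $N=0$, so the second equation gives $a=1$. The first then reads
$$2\rho(\rho-\rho^*)(T-1)=2\rho(W_T-W_1),$$
which is $\mu=(R_T-R_1)/(T-1)$. ∎
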